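\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\IP}[1]{\operatorname{val}(#1\text{-}\mathrm{IP})}
\newcommand{\SDP}[1]{\operatorname{val}(#1\text{-}\mathrm{SDP})}
\providecommand{\keywords}[1]{\textbf{Keywords} #1}

\title{Monte Carlo $k$-means certificates from closest pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon and Villar bound the optimal $k$-means value of a data set from below by solving a semidefinite program on a few random samples.
Their main theorem states that, for any mixture of two Gaussians in $\mathbb{R}^m$ with identity covariance, this method delivers a 3-approximation certificate at 99\% confidence, except with probability $O(1/m)$.
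In this paper, we give an elementary proof.
The off-diagonal entries of a feasible matrix are nonnegative and have a known sum, so the closest pair of sample points gives a lower bound on the value of the program.
One scalar Chernoff bound then finishes the argument, with no use of spectral estimates or random matrix theory.
The same proof covers mixtures of $k$ Gaussians, and it shows that in high dimensions, samples of size $15k$ suffice in place of $m\log m$.
\end{abstract}

\keywords{$k$-means clustering, approximation certificate, semidefinite programming, Gaussian mixture model, distance concentration}

\section{Introduction}

Given finitely many points in $\mathbb{R}^m$, the $k$-means problem is to split them into $k$ clusters so that the average squared distance from a point to its cluster's centroid is as small as possible.
Any clustering witnesses an upper bound on the optimal value.
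To know that a clustering is nearly optimal, one also needs a lower bound.
The semidefinite program (SDP) of \citet{PengW:07} supplies one, but it is too expensive to solve on a large data set.

\citet{MixonV:17} observed that solving the SDP on a few random samples is enough to obtain a lower bound with statistical confidence.
Their main result (Theorem~2.2 of that paper) says that for a mixture of two Gaussians, seven samples of size $m\log m$ certify the optimal value to within a factor of~3.
Their proof passes from distances to a Gram matrix and splits off the direction between the two means.
It controls the two resulting terms by nuclear and spectral norms through von Neumann's trace inequality, and then appeals to chi-squared tail bounds and a deviation bound for the largest singular value of a Gaussian matrix.
Later, \citet{ClumMVX:22} obtained sharper ratios for equally weighted mixtures of $k$ Gaussians with $m\gg k$, using more samples, each of size $\Omega(m\log m)$.

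It turns out that the theorem needs no matrix analysis.
In high dimensions, the points of a modest sample are all far from each other, wherever the means may lie.
Meanwhile, the linear constraints of the SDP force most of the mass of a feasible matrix onto pairs of distinct points.
Hence every feasible matrix is expensive.
The first of these facts is the distance concentration used by \citet{AroraK:05} and \citet{DasguptaS:07} to learn Gaussian mixtures.
The second amounts to weak duality with a constant choice of dual variables (cf.\ the dual of the $k$-means linear program in \citet{AwasthiBCKVW:15}).
Our contribution is the observation that these two facts replace the whole spectral argument.

In the next section, we recall the certifier, prove the closest-pair bound, and state the theorem.
Section~3 discusses what this approach gains and loses, and Section~4 proves the theorem.
No step depends on a result from the papers above.

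\section{Method}

Fix points $\{x_i\}_{i\in T}$ in $\mathbb{R}^m$.
For $S\subseteq T$ with $|S|\geq k$, the $k$-means problem on $S$ is
\begin{equation}
\tag{$S$-IP}
\text{minimize}
\quad
\frac{1}{|S|}\sum_{i\in S}\min_{t\in[k]}\|x_i-c_t\|^2
\quad
\text{subject to}
\quad
c_1,\ldots,c_k\in\mathbb{R}^d.
\end{equation}
This has the same value as the formulation over partitions into $k$ nonempty clusters, since the best center for a cluster is its centroid, and splitting a cluster never increases the cost.
Writing $D_S$ for the $S\times S$ matrix with entries $\|x_i-x_j\|^2$, the Peng--Wei relaxation is
\begin{equation}
\tag{$S$-SDP}
\text{minimize}
\quad
\frac{1}{2|S|}\operatorname{tr}(D_SX)
\quad
\text{subject to}
\quad
X1=1,~\operatorname{tr}(X)=k,~X\geq0,~X\succeq0,
\end{equation}
where $X\geq0$ is meant entrywise.
A partition $C_1,\ldots,C_k$ of $S$ has the same cost as the feasible matrix $\sum_t|C_t|^{-1}1_{C_t}1_{C_t}^\top$, and so $0\leq\SDP{S}\leq\IP{S}$.

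Given a sample size $s$ with $k<s\leq|T|$, the certifier draws $S_1,\ldots,S_\ell$ uniformly from $\binom{T}{s}$, independently of each other and of the data, and computes the test statistic
\begin{equation}
\label{eq.statistic}
M=\min_{r\in[\ell]}\SDP{S_r}.
\end{equation}
For completeness, we recall why this gives a valid test; the argument is from \citet{MixonV:17} and \citet{ClumMVX:22}.
Let $c_1,\ldots,c_k$ be optimal centers for $T$, and put $V=\SDP{S}$ with $S$ uniform in $\binom{T}{s}$.
Each index lies in $S$ with probability $s/|T|$, so
\[
\mathbb{E}V
\leq\mathbb{E}\bigg[\frac{1}{s}\sum_{i\in S}\min_{t\in[k]}\|x_i-c_t\|^2\bigg]
=\IP{T}.
\]
For $B>0$, under the null hypothesis $\mathbb{E}V\leq B$, Markov's inequality and independence give $\mathbb{P}(M\geq2B)\leq2^{-\ell}$.
This is less than $0.01$ when $\ell=7$.
In that case, for any fixed data set, observing $M\geq2B$ rejects the null hypothesis and certifies $\IP{T}>B$ with 99\% confidence.

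The real task is to show that $M$ is large for Gaussian data.
The following is all we need to know about the SDP for this purpose.

\begin{lemma}
\label{lem.pair}
If $|S|=s>k$, then
\[
\SDP{S}\geq\Big(1-\frac{k}{s}\Big)\cdot\delta(S),
\qquad\text{where}\qquad
\delta(S):=\min_{\substack{i,j\in S\\i\neq j}}\frac{\|x_i-x_j\|^2}{2}.
\]
\end{lemma}

\begin{proof}
The entries of a feasible $X$ are nonnegative and sum to $s$, and the diagonal entries sum to $k$.
Therefore
\[
\frac{1}{2s}\operatorname{tr}(D_SX)
=\frac{1}{s}\sum_{i\neq j}\frac{\|x_i-x_j\|^2}{2}X_{ij}
\geq\frac{\delta(S)}{s}\sum_{i\neq j}X_{ij}
=\frac{s-k}{s}\cdot\delta(S).
\qedhere
\]
\end{proof}

We can now state the guarantee.
Its last sentence is Theorem~2.2 of \citet{MixonV:17}.
Logarithms are natural, and the sample size $m\log m$ may be rounded in either direction.

\begin{theorem}
\label{thm.main}
Suppose $|T|\geq m\log m$, and set $B=(m+3)/3$ and $\ell=7$.
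Let $\{x_i\}_{i\in T}$ be independent draws from a mixture of $k$ Gaussians in $\mathbb{R}^m$ with identity covariance and arbitrary means and weights.
If $m\geq60$ and $15k\leq s\leq|T|$, then with probability at least
\begin{equation}
\label{eq.probability}
1-\frac{1}{m}-4s^2e^{-m/128}
\end{equation}
over the data and the samples, both of the following hold:
\begin{itemize}
\item[(i)]
$\IP{T}\leq3B$, and
\item[(ii)]
$M\geq2B$, so that the test statistic \eqref{eq.statistic} certifies $\IP{T}>B$ with 99\% confidence.
\end{itemize}
In particular, for $k=2$ and $s=m\log m$, both hold with probability $1-O(1/m)$.
\end{theorem}

\section{Discussion}

Besides being shorter, the proof shows that the sample size need not grow with the dimension.
With $s=15k$, the probability \eqref{eq.probability} is $1-O(1/m)$ for every $k\leq e^{m/300}$.
For two Gaussians, this means seven samples of 30 points each.
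One can even skip the SDP.
By Lemma~\ref{lem.pair}, the random variable $(1-k/s)\delta(S)$ lies between $0$ and $V$, so it also gives a valid test, and it is this variable that Section~4 bounds from below.
When $s=15k$, computing it takes $O(k^2m)$ arithmetic operations.

The spectral argument does give finer information than the theorem asks for.
When $k=2$ and $s=m\log m$, it shows that $V\geq m-O(1)$ with high probability.
Our argument does not recover this intermediate estimate, nor the sharper ratios of \citet{ClumMVX:22}.
Also, the absolute constant in our $O(1/m)$ is larger: we have not optimized \eqref{eq.probability}, and for $s=m\log m$ it is informative only once $m$ reaches a few thousand.
Finally, a single repeated point makes $\delta(S)$ vanish, so the SDP remains the better choice for real-world data.

\section{Proof of Theorem~\ref{thm.main}}

Both parts use the textbook Chernoff bound for Gaussian norms, whose proof we include.

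\begin{lemma}
\label{lem.tail}
Let $g$ be a standard Gaussian vector in $\mathbb{R}^n$.
For every $a\in\mathbb{R}^n$ and $0<\epsilon\leq1$,
\[
\mathbb{P}\Big(\|g\|^2\geq(1+\epsilon)n\Big)\leq e^{-n\epsilon^2/8}
\qquad\text{and}\qquad
\mathbb{P}\Big(\|a+g\|^2\leq(1-\epsilon)n\Big)\leq e^{-n\epsilon^2/8}.
\]
\end{lemma}

\begin{proof}
Take $\lambda=\epsilon/2$ and $a=0$ for the first bound, and $\lambda=-\epsilon/2$ for the second.
In both cases $\lambda\|a\|^2\leq0$, and $-\log(1-\lambda)\leq\lambda+\lambda^2$ because $|\lambda|\leq1/2$.
Completing the square in the Gaussian integral then gives
\[
\mathbb{E}e^{\lambda\|a+g\|^2/2}
=(1-\lambda)^{-n/2}\exp\bigg(\frac{\lambda\|a\|^2}{2(1-\lambda)}\bigg)
\leq e^{n(\lambda+\lambda^2)/2}.
\]
The event in question is $e^{\lambda\|a+g\|^2/2}\geq e^{n(\lambda+2\lambda^2)/2}$, which by Markov's inequality has probability at most $e^{-n\lambda^2/2}=e^{-n\epsilon^2/8}$.
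\end{proof}

Let $N=|T|$.
Condition on the index sets $S_1,\ldots,S_7$ and on the component from which each point is drawn.
Then $x_i=\mu_i+g_i$, where each $\mu_i$ is one of the $k$ means and the $g_i$ are independent standard Gaussian vectors.
The bounds below are uniform over this conditioning.

For (i), use the $k$ means as centers and apply the first bound of Lemma~\ref{lem.tail} with $n=mN$ and $\epsilon=3/m$.
Except with probability at most $e^{-9N/(8m)}\leq1/m$, we get
\[
\IP{T}\leq\frac{1}{N}\sum_{i\in T}\|g_i\|^2\leq m+3=3B.
\]

For (ii), note that when $i\neq j$, the vector $(x_i-x_j)/\sqrt{2}$ is a fixed translate of a standard Gaussian vector.
By the second bound of Lemma~\ref{lem.tail} with $n=m$ and $\epsilon=1/4$, its squared norm exceeds $3m/4$ except with probability at most $e^{-m/128}$.
At most $7\binom{s}{2}\leq4s^2$ pairs lie in a common sample.
Thus, except with probability at most $4s^2e^{-m/128}$, we have $\delta(S_r)\geq3m/4$ for every $r\in[7]$.
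Since $s\geq15k$ and $m\geq60$, Lemma~\ref{lem.pair} then gives
\[
M\geq\frac{14}{15}\cdot\frac{3m}{4}=\frac{7m}{10}\geq\frac{2(m+3)}{3}=2B.
\]

Adding the two failure probabilities yields \eqref{eq.probability}.
Finally, if $k=2$ and $s=m\log m$, then $15k\leq s\leq N$ for all $m\geq60$, and $4s^2e^{-m/128}=O(1/m)$.
The dimensions $m<60$ are absorbed into the implied constant.
\qed

\end{document}
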